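# CONVERGENCE OF NONMONOTONE MEMORY GRADIENT METHODS TO SADDLE POINTS ON OPEN SETS OF BIOBJECTIVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiobjective descent methods are known to approach Pareto critical points, and the scalar theory suggests that a typical run should end at a local solution. We prove that this fails, on $C^2$-open sets of biobjective problems, for the nonmonotone memory gradient method and for the steepest descent method. In every sufficiently large dimension and for every compact set of initial points, there is an open set of problems on which all these points converge linearly to a nondegenerate saddle point with no local weak Pareto point nearby. This holds for constant scaling with arbitrary parameters, and for three Barzilai–Borwein type scalings with unit trial stepsize and Armijo constant below $1/2$. For constant scaling, a backtracking factor other than $1/2$ and a small Armijo constant, a saddle point attracts an open set already on an open set of planar problems, with trial steps below $2/L$, where $L$ is a local Lipschitz constant of the gradients.

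**Keywords.** Multiobjective optimization; Memory gradient direction; Nonmonotone line search; Pareto critical point; Saddle point.

## 1. INTRODUCTION

Descent methods for multiobjective optimization improve several objectives at once without fixing weights. Their common ingredient is the steepest descent direction $v(x)$ of Fliege and Svaiter [1], which minimizes a regularized worst case of the directional derivatives. Chen, Yang and Zhao [2] added several past directions to $v(x)$, following the scalar memory gradient method of [3]. Mita, Fukuda and Yamashita [4] carried the nonmonotone line search of [5] over to several objectives. Bai, Chen, Tang and Zhang [6] joined the two techniques in the multiobjective nonmonotone memory gradient method (MNMG). Their convergence theorem states that its accumulation points are Pareto critical.

Criticality is only a substitute for optimality. The identification of Pareto critical points with local weak Pareto points in [6, Section 2] is valid for convex objectives, but not in general. Since Pareto frontiers are computed from random initial points, as in [6, Section 5], a weaker statement would be enough in practice:

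*For a generic smooth problem and almost every initial point, is the limit of the method a local weak Pareto point?*

The scalar theory points to a positive answer. Gradient descent with a small constant stepsize avoids strict saddle points from almost every initial point [7]. Muşat and Boumal [8] proved the same, on any $C^2$ function, for almost every constant stepsize, however large, and for a stabilized Armijo rule with almost every initial stepsize.

Attracting saddle points are known for projected gradient descent [9], for functions that are not $C^2$ [10, Section 1.1], for a sparse optimization method [11, Proposition 7.3], and for exceptional stepsizes [8, Remark 6]. These are the closest negative results that we know. They rest on nonsmoothness or on a coincidence in the data, such as an unconstrained critical point lying exactly on the boundary of the feasible set.

In this paper, we answer the question in the negative with two smooth objectives. The failure occurs on open sets of problems, so no genericity assumption can remove it.

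- Theorem 4.1 concerns sufficiently large dimensions. All runs from a prescribed compact set converge to one saddle point of prescribed index. Every first trial stepsize is accepted, and both objectives decrease at every iteration. The theorem allows constant scaling with arbitrary parameters, and three spectral scalings with unit trial stepsize and Armijo constant below $1/2$. It covers both implementations tested in [6].
- Theorem 5.1 concerns the plane, where backtracking itself makes a saddle point attract an open set. It requires constant scaling, a backtracking factor other than $1/2$ and a sufficiently small Armijo constant.

Both results start from the same observation. A nondegenerate saddle point of $f_1$ is Pareto critical and survives perturbation. Near it, the worst-case direction cuts off one component of $\nabla f_1$ whenever that component would increase $f_2$. We show that this cutoff can act as a stabilizing feedback. The construction borrows the idea of stabilization by periodic output feedback from control theory [12], and it uses integer sets with distinct triple sums [13]. What we need from these ideas is proved below.

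Section 2 fixes the terminology. Section 3 recalls MNMG and reduces it to a piecewise linear model near a saddle point. Section 4 proves the main theorem, Section 5 treats the plane, and Section 6 concludes.

## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbb B$ for the closed unit ball of $\mathbb R^n$, $e_n$ for the last coordinate vector, and $a_+=\max\{a,0\}$. We consider
$$\min_{x\in\mathbb R^n} f(x)=(f_1(x),f_2(x))^\top,\qquad f\in C^2(\mathbb R^n,\mathbb R^2).$$
The space of problems carries the topology of $C^2$ convergence on compact sets. Every nonempty open set of problems contains pairs of coercive polynomials: approximate by polynomials and add a small multiple of a high power of $\|x\|^2$. Hence assuming lower boundedness or bounded level sets does not exclude our examples.

A point $x$ is a *local weak Pareto point* if it has a neighborhood containing no $y$ with $f_i(y)<f_i(x)$ for both $i$. Put
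$$\phi(x,d)=\max_i\langle\nabla f_i(x),d\rangle,\qquad v(x)=\arg\min_d\ \phi(x,d)+\tfrac12\|d\|^2,$$
and, as in [6], $\|\mathfrak Jf(x)\|=\max_i\|\nabla f_i(x)\|$.

The following facts are standard [1, 4]. The function $\phi(x,\cdot)$ is sublinear, and $\phi(x,v(x))=-\|v(x)\|^2$. The vector $-v(x)$ is the point of least norm of the segment $[\nabla f_1(x),\nabla f_2(x)]$, and it depends continuously on the endpoints. The point $x$ is *Pareto critical* if $v(x)=0$.

**Definition 2.1.** We call $x^*$ a *nondegenerate saddle point of index $r\ge1$* if $\nabla f_1(x^*)=0\ne\nabla f_2(x^*)$ and $\nabla^2f_1(x^*)$ is nonsingular with exactly $r$ negative eigenvalues. A *sector at $x^*$* is a set $x^*+U$, where $U$ is the intersection of a nonempty open cone with an open ball centered at $0$.

Such a point is Pareto critical but is not a local weak Pareto point. Indeed, the directions of negative curvature of $f_1$ form a symmetric open cone. One of them therefore satisfies $\langle\nabla f_2(x^*),d\rangle<0$, and both objectives decrease strictly along it.

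A matrix is *stable* if its spectral radius is less than $1$. Let $A$ be an $M\times M$ matrix, $B$ a column and $\Gamma$ a row. The triple $(A,B,\Gamma)$ is *minimal* if both $B,AB,\dots,A^{M-1}B$ and $\Gamma,\Gamma A,\dots,\Gamma A^{M-1}$ are bases. Diagonalization and the Vandermonde determinant give the following familiar criterion.

**Proposition 2.1.** *Let $A$ be real and block diagonal with distinct eigenvalues, each block being $1\times1$, or $2\times2$ with nonreal eigenvalues. If every corresponding block of the real vectors $B$ and $\Gamma$ is nonzero, then $(A,B,\Gamma)$ is minimal.*

## 3. THE NONMONOTONE MEMORY GRADIENT METHOD NEAR A SADDLE POINT

We state the method of [6] with the condition on $\omega_{kj}$ that is imposed in its convergence theorem.

**Algorithm 3.1 (MNMG).**

*Step 1.* Choose $\sigma,\varepsilon\in(0,1)$, $\delta\in[0,1)$, $\mu,\gamma_0>0$, an integer $N\ge0$ and $x^0$. Put $C^0=f(x^0)$, $q_0=1$ and $k=0$.

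*Step 2.* Compute $v^k=v(x^k)$, and stop if $v^k=0$.

*Step 3.* With $N_k=\min\{N,k\}$ and a scaling $\gamma_k>0$, put
$$d^k=\gamma_kv^k+\sum_{j=1}^{N_k}\alpha_{kj}d^{k-j},\qquad \alpha_{kj}=\frac{\|v^k\|^2}{N_k\omega_{kj}},$$
where the $\omega_{kj}$ are any numbers with
$$\gamma_k\omega_{kj}>\phi(x^k,d^{k-j})+\|\mathfrak Jf(x^k)\|\,\|d^{k-j}\|.\tag{3.1}$$

*Step 4.* Put $x^{k+1}=x^k+\rho_kd^k$, where $\rho_k$ is the largest $\rho\in\{\mu,\mu\varepsilon,\mu\varepsilon^2,\dots\}$ with
$$f_i(x^k+\rho d^k)\le C_i^k+\sigma\rho\,\phi(x^k,d^k),\qquad i=1,2.\tag{3.2}$$

*Step 5.* Put $q_{k+1}=\delta q_k+1$ and $C^{k+1}=(\delta q_kC^k+f(x^{k+1}))/q_{k+1}$. Increase $k$ and go to Step 2.

*Constant scaling* means $\gamma_k=\gamma_0$ for all $k$. *Spectral scaling* means that one of the rules
$$\gamma_{k+1}=\frac{\|\Delta x\|}{\|\Delta v\|},\qquad \gamma_{k+1}=\frac{\|\Delta x\|^2}{\langle\Delta x,\Delta v\rangle},\qquad \gamma_{k+1}=\frac{\langle\Delta x,\Delta v\rangle}{\|\Delta v\|^2}\tag{3.3}$$
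is used throughout, with $\Delta x=x^{k+1}-x^k$ and $\Delta v=v^k-v^{k+1}$. Any safeguard that leaves values in $[\gamma_0/2,2\gamma_0]$ unchanged may be added. The first rule is [6, (5.2)], and the other two are the quotients of Barzilai and Borwein [14].

**Remark 3.1.** (i) The choice $\delta=0$ gives a monotone line search, and $N=0$ gives the steepest descent direction. The experiments in [6] use $\mu=\gamma_0=1$ and $\sigma=10^{-4}$, with constant scaling or the first rule in (3.3).

(ii) For $c>0$, replacing $(f,\gamma_k,\omega_{kj})$ by $(cf,\gamma_k/c,c^2\omega_{kj})$ does not change the iterates. Under constant scaling, neither does replacing $(\mu,\gamma_0)$ by $(1,\mu\gamma_0)$. In the proofs we may thus take $\mu=1$ and give $\gamma_0$ any convenient value.

**Proposition 3.1.** *We have $\phi(x^k,d^k)\le-\frac12\gamma_k\|v^k\|^2$ and $f_i(x^k)\le C_i^k$. If $\|\mathfrak Jf(x^k)\|>\|v^k\|$, then*
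$$\sum_{j=1}^{N_k}\alpha_{kj}\|d^{k-j}\|\le\frac{\gamma_k\|v^k\|^2}{\|\mathfrak Jf(x^k)\|-\|v^k\|}.\tag{3.4}$$

*Proof.* Since $-v^k$ is a convex combination of the gradients,
$$-\|v^k\|\|d\|\le\phi(x^k,d)\le\|\mathfrak Jf(x^k)\|\|d\|\quad\text{for all }d.$$
The left inequality and (3.1) give $\omega_{kj}>0$ and (3.4). The right one gives $\gamma_k\omega_{kj}>2\phi(x^k,d^{k-j})$, and sublinearity yields the bound on $\phi(x^k,d^k)$. Finally,
$$q_{k+1}\big(C_i^{k+1}-f_i(x^{k+1})\big)=\delta q_k\big(C_i^k-f_i(x^{k+1})\big)\ge0\tag{3.5}$$
by Step 5 and (3.2). □

The first two assertions are known from [2, 6]. Estimate (3.4) shows that every admissible memory term is of second order near a nondegenerate saddle point.

Write $x=(x_1,\dots,x_{n-1},\xi)$. For a nonsingular symmetric matrix $H$, define the *model problem* and the *model direction* by
$$\hat f(x)=\big(\tfrac12\langle x,Hx\rangle,\ \xi\big)^\top,\qquad V(x)=-(g,w_+),\quad\text{where }Hx=(g,w)\in\mathbb R^{n-1}\times\mathbb R.$$
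The map $V$ is Lipschitz and positively homogeneous, and $\langle Hx,V(x)\rangle=-\|V(x)\|^2$.

We say that $f$ is *$\eta$-close* to $\hat f$ if the gradients and Hessians of $f_i-\hat f_i$, $i=1,2$, have norm less than $\eta$ on $\mathbb B$. For small $\eta$, the contraction principle gives a unique zero $x^*$ of $\nabla f_1$ in $\mathbb B$, and $x^*=O(\eta)$. If $H$ has $r\ge1$ negative eigenvalues, then $x^*$ is a nondegenerate saddle point of index $r$.

**Proposition 3.2.** *Fix $H$ and $\sigma$, and let $f$ be $\eta$-close to $\hat f$ with $\eta$ sufficiently small. Let $y=x^k-x^*$ satisfy $\|y\|\le\eta$, and write $V=V(y)$. Then*
$$v^k=V+O(\eta\|y\|).\tag{3.6}$$
*If also $\gamma_k\in[1/2,2]$, $0<\rho\le2$ and $t=\rho\gamma_k$, then:*

(i) $\rho d^k=tV+O(\eta\|y\|)$;

(ii) $f_1(x^k)-f_1(x^k+\rho d^k)=t\|V\|^2-\frac{t^2}2\langle V,HV\rangle+O(\eta\|y\|^2)$;

(iii) $f_2(x^k+\rho d^k)\le f_2(x^k)+\sigma\rho\,\phi(x^k,d^k)$;

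(iv) $|\phi(x^k,d^k)|\le\gamma_k\|V\|^2+O(\eta\|y\|^2)$, *with equality if all earlier iterates lie in $\mathbb B$.*

*The implied constants depend only on $H$.*

*Proof.* We have $G:=\nabla f_1(x^k)=Hy+O(\eta\|y\|)$ and $\nabla f_2(x^k)-G=e_n+O(\eta)$. Let $u=e_n+O(\eta)$ be the unit vector along $\nabla f_2(x^k)-G$. The segment between the gradients is longer than $\|G\|$, so its point of least norm is $G-\min\{\langle G,u\rangle,0\}u$. Replacing $(G,u)$ by $(Hy,e_n)$ turns this expression into $-V$, which proves (3.6).

By (3.4), $\sum_j\alpha_{kj}\|d^{k-j}\|=O(\|v^k\|^2)$. This gives (i), and Taylor's formula gives (ii). Next,
$$f_2(x^k+\rho d^k)-f_2(x^k)\le\rho\phi(x^k,d^k)+\tfrac12\eta\rho^2\|d^k\|^2.$$
Here $\|d^k\|=O(\|v^k\|)$ and $\phi(x^k,d^k)\le-\|v^k\|^2/4$, so (iii) holds for small $\eta$.

The inequality in (iv) follows from
$$0\ge\phi(x^k,d^k)\ge\langle G,d^k\rangle=-\gamma_k\|V\|^2+O(\eta\|y\|^2).$$
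If $x^{k-j}\in\mathbb B$, then $\langle\nabla f_2(x^k),d^{k-j}\rangle\le2\eta\|d^{k-j}\|$, because $d^{k-j}$ is a descent direction at $x^{k-j}$. When this holds for all $j$, we get $\langle\nabla f_2(x^k),d^k\rangle\le-\gamma_k\|v^k\|^2+O(\eta\|v^k\|^2)$, which gives the equality. □

## 4. CONVERGENCE ANALYSIS

We first show that an unstable linear system can be stabilized along a periodic orbit by a single positive part and a stable linear filter. We then realize this feedback by a symmetric matrix $H$. A prime denotes the value at the next step.

**Proposition 4.1.** *Let $(A,B,\Gamma)$ be minimal of dimension $M$, and let all eigenvalues of $A$ have modulus greater than $1$. There are $\beta\in\mathbb R$, an integer $J$ bounded in terms of $M$ alone, and numbers $\theta_j\in(0,1)$, $\kappa_j\in\mathbb R$ for $1\le j\le J$, such that the system*
$$X'=AX+Bp,\qquad \zeta_j'=\theta_j^2\zeta_j+p,\qquad p=w_+,\qquad w=\beta+\Gamma X+\sum_{j=1}^J\kappa_j\zeta_j\tag{4.1}$$
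*has a periodic orbit on which $w\ne0$ and all $\zeta_j>0$, and whose period map has a stable derivative.*

*Proof.* We first construct a feedback of the form
$$w(l)=\beta+\Gamma X(l)+\sum_{j=1}^{P-1}c_j\,p(l-j),\tag{4.2}$$
where $l$ is time and $P$ is the period.

*Step 1. The active times.* Any $M+1$ consecutive rows $(1,\Gamma A^l)$ are independent. Indeed, if $b+\Gamma A^lX=0$ for $M+1$ consecutive values of $l$, then taking differences and using minimality gives $(A-I)X=0$. Hence $X=0$ and $b=0$. Likewise, any $M$ consecutive columns $A^{-l-1}B$ are independent.

We can therefore choose successively integers $\tau_0=0$ and $\tau_{i+1}\in(3\tau_i,3\tau_i+M+1]$ such that

- the rows $(1,\Gamma A^{\tau_i})$, $0\le i\le M$, form a basis;
- the columns $A^{-\tau_i-1}B$, $M<i\le2M$, form a basis.

Put $P=3\tau_{2M}+1$. A time is *active* if it is congruent to some $\tau_i$ modulo $P$.

A sum of two or of three of the $\tau_i$, repetitions allowed, determines its summands, even modulo $P$. To see this, note that all such sums lie in $[0,P)$. After common terms of two such sums of equal length are cancelled, the largest remaining term exceeds the whole other side. In particular, the differences $\tau_i-\tau_j$, $i\ne j$, are distinct modulo $P$. Let $\mathcal D$ be the set of their residues. We claim that
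$$\text{for every inactive }l\text{ there is }j\text{ with }l-\tau_j\notin\mathcal D\pmod P.\tag{4.3}$$
Otherwise $l\equiv\tau_0+\tau_a-\tau_b$ for some $a,b$, and $b\notin\{0,a\}$ because $l$ is inactive. Choose $j\notin\{0,a\}$ and write also $l\equiv\tau_j+\tau_{\tilde a}-\tau_{\tilde b}$. Then $\{0,a,\tilde b\}=\{j,\tilde a,b\}$ as multisets. This forces $b=\tilde b$ and then $j\in\{0,a\}$, a contradiction.

*Step 2. The orbit.* If the input is $p_i$ at time $\tau_i$ and zero at inactive times, then
$$X(P)=A^P\Big(X(0)+\sum_{i=0}^{2M}A^{-\tau_i-1}Bp_i\Big).\tag{4.4}$$
For positive $\bar p_0,\dots,\bar p_{2M}$, let $\bar X$ be the unique fixed point of (4.4), and put $\beta=\bar p_0-\Gamma\bar X$. The dependence of $\bar X$ on $(\bar p_{M+1},\dots,\bar p_{2M})$ is an affine bijection, and $\Gamma\ne0$. So we can choose the $\bar p_i>0$ with $\beta\ne0$.

*Step 3. The feedback at active times.* Consider one period of the recursion
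$$p_i=b+\Gamma X(\tau_i)+\sum_{j<i}c_{ij}p_j,\qquad 0\le i\le2M.\tag{4.5}$$
All its quantities are linear functions of the data $(b,X(0))$. For $1\le i\le M$, put $c_{ij}=0$ for $j>0$, and choose $c_{i0}$ so that the data $(\beta,\bar X)$ produce $\bar p_i$.

The map $(b,X(0))\mapsto(p_0,\dots,p_M)$ is bijective. Indeed, if these inputs vanish, then $b+\Gamma A^{\tau_i}X(0)=0$ for $i\le M$, so the data vanish. Hence every linear function of the data is a linear combination of $p_0,\dots,p_M$.

By Step 1, there are unique linear functions $L_{M+1},\dots,L_{2M}$ of the data such that the inputs $p_i=L_i$, $i>M$, make (4.4) equal to $(b/\beta)\bar X$. Uniqueness gives $L_i(\beta,\bar X)=\bar p_i$. For $i=M+1,\dots,2M$ in turn, write
$$L_i-b-\Gamma X(\tau_i)=\sum_{j\le M}c_{ij}p_j,$$
and put $c_{ij}=0$ for $j>M$. With $b=\beta$, recursion (4.5) now sends every $X(0)$ to $X(P)=\bar X$. It produces the inputs $\bar p_i$ when $X(0)=\bar X$.

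*Step 4. Time-independent coefficients.* In (4.2), put $c_{\tau_i-\tau_j}=c_{ij}$ and $c_{P-(\tau_i-\tau_j)}=0$ for $i>j$. This is consistent by Step 1. Give all lags outside $\mathcal D$ one common negative coefficient.

When past inputs vanish at inactive times, (4.2) agrees at active times with (4.5) for $b=\beta$. Thus $w(\tau_i)=\bar p_i>0$ on the orbit of Step 2. By (4.3), $w<0$ at all its inactive times once the common coefficient is sufficiently negative. The orbit therefore satisfies $p=w_+$.

Near this orbit, $p=w$ at active times and $p=0$ otherwise. With this pattern imposed, the period map is affine in the state, which consists of $X$ and the last $P-1$ inputs. Its third iterate is constant. The first period clears the inputs at inactive times, the second brings $X$ to $\bar X$, and the third reproduces the $\bar p_i$. So its derivative is nilpotent.

*Step 5. Diagonal form.* Put $J=P-1$. The vector $Y$ of past inputs obeys $Y'=SY+pe_1$, where $S$ is the lower shift matrix and $e_1$ is the first coordinate vector. Replace $S$ by $S+\operatorname{diag}(\theta_1^2,\dots,\theta_J^2)$ with distinct small $\theta_j>0$. By continuity, the periodic orbit, its stability and the signs of $w$ persist.

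The new matrix has distinct eigenvalues and the cyclic vector $e_1$. A linear change of $Y$ therefore gives (4.1). On the orbit, $\zeta_j(l)=\sum_{i\ge0}\theta_j^{2i}p(l-1-i)>0$. □

We now build $H$. Fix $r\ge1$, and assume $\sigma<1/2$ in the spectral case. The *model iteration* is $x'=x+tV(x)$. Under constant scaling, $t=1$. Under spectral scaling, $t'$ is given by (3.3) with $\Delta x=x'-x$ and $\Delta v=V(x)-V(x')$.

For $\nu_i\ne0$ and $b_i\in\mathbb R$, define $H$ by
$$\langle x,Hx\rangle=\xi^2+\sum_{i<n}\frac{g_i^2}{\nu_i},\qquad g_i=\nu_ix_i+b_i\xi.$$
Then $(g,\xi)$ are linear coordinates, $H$ is nonsingular, and it has as many negative eigenvalues as there are negative $\nu_i$. Moreover, $Hx=(g,w)$, and the model iteration reads
$$w=\xi+\sum_{i<n}\frac{b_i}{\nu_i}g_i,\qquad p=w_+,\qquad \xi'=\xi-tp,\qquad g_i'=(1-t\nu_i)g_i-tb_ip.\tag{4.6}$$

Put $\lambda=\sigma$ under constant scaling and $\lambda=1/2$ under spectral scaling. Define $R>0$ by $R^2=3/5$, $1$ or $1/3$ for the three rules in (3.3), respectively. We use four groups of coordinates. The numbers $s$, $\beta$, $J$, $\theta_j\in(0,1)$ and $c_j^\pm>0$ will be chosen below.

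- *Leading coordinates.* Under constant scaling there is one, with $\nu_1=1-\lambda$ and $b_1=\nu_1s\beta$. Under spectral scaling there are two, with $\nu_1=1/2$, $b_1=\nu_1(s\beta-1)$, $\nu_2=3/2$ and $b_2=\nu_2/R$.
- *Unstable coordinates.* There are $r$ of them, with $\nu=-1,\dots,-r$ and $b=1$.
- *Filter coordinates.* For each $j\le J$ there are two, with $\nu_j^\pm=1\mp\lambda\theta_j$ and $b_j^\pm=(\lambda\nu_j^\pm c_j^\pm)^{1/2}$.
- *Remaining coordinates.* These have $\nu=1$ and $b=0$.

Thus $H$ has exactly $r$ negative eigenvalues.

For $g_1>0$, let the normalized state $Z_k(x,t)$ consist of $\xi/g_1$ and the ratios $g_i/g_1$ of all nonleading coordinates. Under spectral scaling it also includes $t-1$ and the number $\psi$ defined by
$$g_2/g_1=(-1)^kR(1+\psi).$$
This state determines $t$, and it determines $x$ up to a positive factor.

**Proposition 4.2.** *There is $n_0$, depending only on $r$, such that for $n\ge n_0$ the data can be chosen with the following property. There is a periodic sequence of compact sets $W_k$ with nonempty interiors such that $g_1>0$ and $Z_k(x,t)\in W_k$ imply*

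(i) $\lambda/2<g_1'/g_1<(1+\lambda)/2$, $\ |t-1|<1/10$ *and* $\langle\Delta x,\Delta v\rangle>0$;

(ii) $t\langle V(x),HV(x)\rangle<2(1-\sigma)\|V(x)\|^2$;

(iii) $Z_{k+1}(x',t')\in\operatorname{int}W_{k+1}$.

*Proof.* We first impose a periodic pattern. In $V$ and in (4.6), we replace $w_+$ by $w$ at certain even times, called active, and by $0$ at all other times. At the end we check that the pattern agrees with the sign of $w$.

*Step 1. Linearization.* At $(Z,s)=(0,0)$ we have $w=0$ at even times, so $p=0$ and $g_1'=\lambda g_1$ at all times.

In the spectral case we also have $g_2'=-g_2/2$ there. The nonleading components of $\Delta x$ and $\Delta v$ vanish at this point, so they affect (3.3) only to second order. The leading components are $\Delta x_i=-tg_i$ and $\Delta v_i=-t(\nu_ig_i+b_ip)$. For $p=0$ and $u=(g_2/g_1)^2$, they give the quotients
$$2\sqrt{\frac{1+u}{1+9u}},\qquad\frac{2(1+u)}{1+3u},\qquad\frac{2(1+3u)}{1+9u}.$$
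Each equals $1$ at $u=R^2$. Its derivative with respect to $\psi$ there is $-c_0$, where $c_0=15/32$, $1/2$ and $1/2$, respectively.

In both cases, therefore, $Z'=\Phi_k(Z,s)$ with $\Phi_k$ smooth near $(0,0)$ and $\Phi_k(0,0)=0$. Put $\hat w=w/g_1$, $\hat p=p/g_1$ and $a_0=\xi/g_1$. Let $a_1,\dots,a_r$ be the ratios of the unstable coordinates, and put $z_j^\pm=-\lambda g_j^\pm/(b_j^\pm g_1)$ for the filter coordinates. To first order in $(Z,s)$, (4.6) gives
$$a_j'=\frac{(1+j)a_j-\hat p}{\lambda}\quad(0\le j\le r),\qquad (z_j^\pm)'=\pm\theta_jz_j^\pm+\hat p,$$
and the ratios of the remaining coordinates are mapped to zero. In the spectral case we have in addition, for some constant $c_1$,
$$\psi'=\psi+4(t-1)+(3R^{-2}-1)\hat p,\qquad t'-1=-c_0\psi+c_1\hat p.$$

Let $X$ consist of $a_0,\dots,a_r$, together with $\psi$ and $t-1$ in the spectral case. Write its linearized equation as $X'=A_1X+B_1\hat p$. At even times,
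$$\hat w=s\beta+\Gamma X-\sum_j(c_j^+z_j^++c_j^-z_j^-),\qquad \Gamma X=a_0-\sum_{j=1}^r\frac{a_j}j+\psi,\tag{4.7}$$
where $\psi$ is omitted under constant scaling. At odd times, (4.7) remains valid under constant scaling, while $\hat w=-2+O(\|Z\|+|s|)$ under spectral scaling.

*Step 2. Choice of the filter.* Since $\hat p=0$ at odd times, two steps from an even time send $X$ to $AX+B\hat p$, where $A=A_1^2$ and $B=A_1B_1$.

The eigenvalues of $A$ are $(1+j)^2/\lambda^2$ for $0\le j\le r$ and, in the spectral case, the nonreal pair $\big(\frac12\pm\mathrm i\sqrt{4c_0-1/4}\big)^2$ of modulus $4c_0$. They are distinct and have modulus greater than $1$. All blocks of $B$ and $\Gamma$ are nonzero, so $(A,B,\Gamma)$ is minimal by Proposition 2.1. This triple does not depend on the data still to be chosen.

Take $\beta$, $J$, $\theta_j$ and $\kappa_j$ from Proposition 4.1. Since $M\le r+3$, the required dimension is at most $r+3+2J$, which is bounded in terms of $r$. Declare the time $2l$ active when $w(l)>0$ on the orbit of that proposition. Put
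$$c_j^\pm=\Lambda\mp\frac{\kappa_j}{2\theta_j},$$
with $\Lambda$ large enough to make these numbers positive.

At even times write $z_j^\pm=u_j\pm\theta_j\zeta_j$. Two linearized steps send $u_j$ to $\theta_j^2u_j$ and $\zeta_j$ to $\theta_j^2\zeta_j+\hat p$, and (4.7) becomes
$$\hat w=s\beta+\Gamma X+\sum_j\kappa_j\zeta_j-2\Lambda\sum_ju_j.$$
The $u_j$ decay independently of the other variables. For $u_j=0$ and $s=1$ we recover (4.1) with its pattern imposed. Consequently the linearized period map is block triangular and stable. The linearized system has a periodic solution $s\bar Z_k$, where $\bar Z_k$ corresponds to the orbit of Proposition 4.1 with $u_j=0$.

For $s>0$, the sign of $\hat w$ on this solution is strictly as prescribed at even times. At time $2l+1$, both $z_j^\pm$ equal $s\zeta_j(l+1)$. The filter then contributes $-2s\Lambda\sum_j\zeta_j(l+1)<0$ to $\hat w$. Neither $X$ nor $\zeta$ depends on $\Lambda$ along this solution. Under constant scaling we enlarge $\Lambda$ so that $\hat w<0$ at all odd times.

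*Step 3. The nonlinear orbit.* By the implicit function theorem, the maps $\Phi_k(\cdot,s)$ have a periodic orbit $s\bar Z_k+O(s^2)$. For small $s>0$ the derivative of its period map is stable. Moreover, $\hat w>0$ at its active times and $\hat w<0$ at all other times. Near this orbit the imposed pattern therefore agrees with $p=w_+$.

The strict inequalities (i) and (ii) hold at $(Z,s)=(0,0)$. For (ii), note that $\langle V,HV\rangle/\|V\|^2$ equals $1-\sigma$ there under constant scaling. Under spectral scaling it equals $(1+3R^2)/(2+2R^2)\le1<2(1-\sigma)$. Fix $s>0$ so small that (i) and (ii) hold on the orbit.

Let $D_k$ be the derivative of $\Phi_k(\cdot,s)$ on the orbit. For $\bar\lambda<1$ sufficiently close to $1$, the formula
$$|Z|_k=\|Z\|+\sum_{j\ge1}\bar\lambda^{-j}\|D_{k+j-1}\cdots D_kZ\|$$
defines a periodic sequence of norms with $|D_kZ|_{k+1}\le\bar\lambda|Z|_k$. Let $W_k$ be the closed $|\cdot|_k$-balls of a common, sufficiently small radius about the points of the orbit. They satisfy (i)–(iii). □

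We can now prove the main result.

**Theorem 4.1.** *For every $r\ge1$ there is $n_0$ with the following property. Let $n\ge n_0$, and let $K\subset\mathbb R^n$ be compact. Fix $\sigma$, $\mu$, $\gamma_0$ and a scaling rule, which is either constant, or spectral with $\mu=1$ and $\sigma<1/2$. Then there are a nonempty open set $\mathcal F\subset C^2(\mathbb R^n,\mathbb R^2)$ and a number $\eta_0>0$ such that every $f\in\mathcal F$ has a nondegenerate saddle point $x^*$ of index $r$ with the following properties, for all choices of $\varepsilon$, $\delta$, $N$ and $\omega_{kj}$ in Algorithm 3.1.*

(i) *Some neighborhood of $x^*$ contains no local weak Pareto point.*

(ii) *For every $x^0\in K$, and for every $x^0$ in a sector at $x^*$, the sequence $\{x^k\}$ is infinite and converges R-linearly to $x^*$.*

(iii) *In these runs the first trial stepsize is always accepted, and it satisfies (3.2) even with $f_i(x^k)$ in place of $C_i^k$.*

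(iv) *Assertions (ii) and (iii) remain true if the first trial stepsize at iteration $k$ is any number $\mu_k$ with $|\mu_k/\mu-1|\le\eta_0$.*

*Proof.* After a translation, we may assume $K\subset\{\|x\|>2\}$. Take $H$ and $W_k$ from Proposition 4.2. Choose $(\bar x,\bar t)$ with $g_1(\bar x)>0$ and $Z_0(\bar x,\bar t)\in\operatorname{int}W_0$. By Remark 3.1, we may assume $\mu=1$ and $\gamma_0=\bar t$.

By compactness, there is $\bar c$ such that $\|y\|\le\bar c\,g_1(y)$ whenever $g_1(y)>0$ and $Z_k(y,t)$ lies within distance $1$ of $W_k$. Also $\|V(y)\|\ge g_1(y)$. By compactness and homogeneity, all assertions of Proposition 4.2 hold with uniform margins. Let $f$ be $\eta$-close to $\hat f$, and let $|\mu_k-1|\le\eta$.

*Step 1. Invariance.* Say that iteration $k$ is *in phase $j$* if $y=x^k-x^*$ satisfies
$$0<g_1(y)<\eta/\bar c,\qquad Z_j(y,\gamma_k)\in W_j.$$
We claim that, for small $\eta$, iteration $k+1$ is then in phase $j+1$, whatever the earlier iterates were.

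By (3.6), $v^k\ne0$. Propositions 3.2(ii), 3.2(iv) and 4.2(ii) give
$$f_1(x^k)-f_1(x^k+\mu_kd^k)-\sigma\mu_k|\phi(x^k,d^k)|\ge\gamma_k\Big((1-\sigma)\|V\|^2-\frac{\gamma_k}2\langle V,HV\rangle\Big)-O(\eta g_1^2)>0.$$
Together with Proposition 3.2(iii), this shows that $\mu_k$ passes the monotone test. By Proposition 3.1, it passes (3.2).

Hence $\tilde y=x^{k+1}-x^*$ equals $y+\gamma_kV(y)+O(\eta g_1)$. It follows that
$$0<g_1(\tilde y)\le\tfrac{1+\lambda}2\,g_1(y),\qquad \|\tilde y\|\le\bar c\,g_1(\tilde y)<\eta.\tag{4.8}$$
Thus (3.6) also applies at $x^{k+1}$, and $\Delta x$, $\Delta v$ differ from their model values by $O(\eta g_1)$. By Proposition 4.2(i), the denominators in (3.3) stay away from zero after normalization by $g_1$. So $\gamma_{k+1}$ differs from its model value by $O(\eta)$, and no safeguard acts.

The new normalized state therefore differs from the model one by $O(\eta)$. By Proposition 4.2(iii), it lies in $W_{j+1}$, which proves the claim. By (4.8), a run that is once in phase $0$ converges R-linearly to $x^*$. The initial points in phase $0$ contain a sector at $x^*$.

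*Step 2. Proof of (i).* Let $x\in\operatorname{int}\mathbb B$, and let $u$ be the coordinate vector of the unstable coordinate with $\nu=-1$. The implicit function theorem gives a $C^2$ function $\varphi$ with $\varphi(0)=0$ such that $f_2$ is constant on the curve
$$\tau\mapsto x+\tau u+\varphi(\tau)e_n.$$
The first two derivatives of $\varphi$ at $0$ are $O(\eta)$. So the second derivative of $f_1$ along the curve at $\tau=0$ is $-1+O(\eta)<0$, uniformly in $x$.

There are thus points arbitrarily close to $x$ with the same value of $f_2$ and a smaller value of $f_1$. A sufficiently small further move along $-e_n$ makes both values smaller than at $x$. This proves (i). We now fix $\eta$ so that Steps 1 and 2 hold.

*Step 3. Initial points in $K$.* We use the device of [8, Remark 6]. Let $\bar f$ be a smooth map that equals $\hat f$ on $\mathbb B$ and satisfies
$$\bar f_1(x)=\bar f_2(x)=\Lambda_0+\frac{\|x-\bar x\|^2}{2\gamma_0}\qquad\text{for }\|x\|\ge2.$$
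Here we first shrink $\bar x$ along its ray, and then choose $\Lambda_0$.

For this problem $x^*=0$, and $x^0+d^0=\bar x$ for every $x^0\in K$. If this step is taken, then $\Delta x=\gamma_0v^0$ and $\Delta v=v^0-v(\bar x)$. As $\bar x\to0$, we have $v(\bar x)\to0$ while $\|v^0\|\ge1/\gamma_0$. Hence $\gamma_1\to\gamma_0$ uniformly on $K$. For small $\bar x$ we therefore have
$$0<g_1(\bar x)<\eta/\bar c,\qquad Z_0(\bar x,\gamma_1)\in\operatorname{int}W_0\quad\text{for all }x^0\in K.$$
For large $\Lambda_0$, the step satisfies (3.2) strictly for all $x^0\in K$.

These conditions are open, $K$ is compact, and $v$ and $x^*$ depend continuously on $f$. So there are an open neighborhood $\mathcal F$ of $\bar f$, consisting of problems $\eta$-close to $\hat f$, and a number $\eta_0\in(0,\eta]$ with the following property. For $f\in\mathcal F$, $x^0\in K$ and $|\mu_0-1|\le\eta_0$, the first trial is accepted and iteration $1$ is in phase $0$. Step 1 now gives (ii)–(iv). □

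**Remark 4.1.** (i) Theorem 4.1 has no scalar counterpart. With one objective, $N=0$ and constant scaling, assertion (iii) makes the run a gradient method with constant stepsize. An open set containing $f$ contains $cf$ for all $c$ near $1$. So a strict saddle point of $f$ would attract an open set for an interval of stepsizes. By [8, Theorem 7], for any $C^2$ function and almost every stepsize, the initial points converging to strict saddle points form a null set.

(ii) By (iii), the theorem holds for any line search that starts from the same trial stepsize and accepts it when it satisfies the monotone Armijo condition. This includes the max-type nonmonotone rule of [4] and the direct multiobjective version of the stabilized rule of [8]. By (iv), sufficiently small random perturbations of the trial stepsizes do not help either.

## 5. A PLANAR CONSTRUCTION

The dimension and the norm of $H$ in Section 4 are large, and the line search never backtracks. The next result uses a different mechanism, which needs neither a large dimension nor long steps.

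**Theorem 5.1.** *Let $\varepsilon\in(0,1)\setminus\{1/2\}$ and $\delta\in[0,1)$. There is $\sigma_0>0$ such that, for $0<\sigma<\sigma_0$ and constant scaling with any $\mu,\gamma_0>0$, there is a nonempty open set $\mathcal F\subset C^2(\mathbb R^2,\mathbb R^2)$ with the following properties.*

(i) *Every $f\in\mathcal F$ satisfies $\mu\gamma_0<2/L$, where $L=\max_i\max_{x\in\mathbb B}\|\nabla^2f_i(x)\|$.*

(ii) *Every $f\in\mathcal F$ has a nondegenerate saddle point $x^*$ and a sector at $x^*$ from which Algorithm 3.1 stays in $\mathbb B$ and converges R-linearly to $x^*$, for all choices of $N$ and $\omega_{kj}$.*

*Proof.* We may take $\mu=\gamma_0=1$. Put
$$h=\sqrt{(1-\delta)\sigma},\qquad a=|1-2\varepsilon|,\qquad z_*=\frac a2,\qquad \chi=1+\frac{1-z_*^2}{1+\delta},\qquad \nu=2(1-\chi h^2).$$
Note that $0<a<1$. Throughout, $h$ is small, and implied constants depend only on $\varepsilon$ and $\delta$. Define $H$ by
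$$\langle x,Hx\rangle=\frac{g^2}\nu-h\xi^2,\qquad g=\nu(x_1+h\xi).$$
It is nonsingular with one negative eigenvalue. Its spectrum lies in $[-h,\nu(1+h^2)]$, which is contained in $(-2,2)$ since $\chi>1$. The model direction is $V=-(g,p)$ with $p=h(g-\xi)_+$. A step of length $t$ gives
$$g'=(1-t\nu)g-t\nu hp,\qquad \xi'=\xi-tp,$$
and $\langle V,HV\rangle=\nu(g+hp)^2-hp^2$.

Let $\mathcal F$ be the set of problems $\eta$-close to $\hat f$. Evaluate $g$ and $\xi$ at $x^k-x^*$, and put $z=\xi/|g|$. We choose $\eta$ after $h$, so small that (i) holds and that, for $0<z<1$, the errors in Proposition 3.2 are at most $h^3|g|$ and $h^3g^2$, respectively. The test (3.2) for $f_2$ is then always passed near $x^*$.

*Step 1. One iteration.* Let $I=1$ if $g>0$ and $I=0$ if $g<0$. For $0<z<1$ we have $p=Ih(1-z)|g|$. Denote by $D$ the decrease of $f_1$ in a step. A unit step gives
$$g'=-(1+O(h^2))g,\qquad z'=z-Ih(1-z)+O(h^2),\qquad \frac{D}{h^2g^2}=\chi-I(1-z^2)+O(h)>0.\tag{5.1}$$
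A step of length $\varepsilon$, which we call *short*, gives
$$|g'|=(a+O(h^2))|g|,\qquad z'=\frac za+O(h),\qquad D=\big(\varepsilon(1-\varepsilon)+O(h^2)\big)g^2.\tag{5.2}$$
By Proposition 3.2(iv),
$$\sigma|\phi(x^k,d^k)|=h^2g^2\Big(\frac1{1-\delta}+O(h)\Big).\tag{5.3}$$
So the short step is accepted whenever the unit step is rejected.

*Step 2. The first step.* Since $z_*<z_*/a=1/2$, we can fix $\iota\in(0,z_*)$ such that
$$|z-z_*|\le\iota\quad\text{implies}\quad z_*+2\iota<z/a<3/4.$$
Start with a small $g_0>0$ and with $z_0\in(z_*-\iota,z_*-\iota/2)$. These initial points contain a sector. Since
$$\chi-1+z_0^2\le1-(z_*^2-z_0^2),$$
(5.1) and (5.3) show that the first step is short.

*Step 3. From one short step to the next.* Suppose that step $i$ is short and $|z_i-z_*|\le\iota$. We show that the next short step occurs within $O(1/h)$ iterations, again with $|z-z_*|\le\iota$.

By (5.2), $z_{i+1}\in(z_*+\iota,4/5)$. During the following unit steps, the sign of $g$ alternates, and $z$ decreases by an amount between $h/6$ and $2h$ in every two steps, as long as $z\ge z_*-\iota$. This stretch has length $O(1/h)$, so $|g|$ changes over it by a factor $1+O(h)$.

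Let $k=i+\ell$, $\ell\ge1$, be an iteration of this stretch. Put $E_j=C_1^j-f_1(x^{j+1})$, where for $j=k$ we use the unit trial point in both $E_k$ and $D_k$. By (3.5),
$$E_k=\sum_{j=0}^{\ell-1}\delta^j\frac{q_{k-j}}{q_k}D_{k-j}+\delta^\ell\frac{q_i}{q_k}E_i.\tag{5.4}$$

The unit step was rejected at iteration $i$, so $0\le C_1^i-f_1(x^i)=O(h^2g_i^2)$. By (5.2), $E_i$ lies between two positive constant multiples of $g_k^2$. Also $q_i/q_k\in[1-\delta,1]$.

In the sum we have $z_{k-j}=z_k+O(jh)$ and $0\le1-q_{k-j}/q_k\le\delta^{k-j+1}$. By (5.1), the sum divided by $h^2g_k^2$ is therefore
$$\frac\chi{1-\delta}-\frac{\big(I_k+\delta(1-I_k)\big)(1-z_k^2)}{1-\delta^2}+O(h)+O(\ell\delta^\ell).$$
After the same division, the last term of (5.4) is of exact order $\delta^\ell/h^2$. It absorbs the error $O(\ell\delta^\ell)$, because $\ell=O(1/h)$. Subtracting (5.3), we obtain
$$\frac{E_k-\sigma|\phi(x^k,d^k)|}{h^2g_k^2}=\frac{z_k^2-z_*^2}{1-\delta^2}+(1-I_k)\frac{1-z_k^2}{1+\delta}+O(h)+R_k,\qquad 0\le R_k=O(\delta^\ell/h^2).$$

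The unit step is accepted exactly when this quantity is nonnegative. So it is accepted whenever $z_k\ge z_*+\iota/2$. If $z_k\le z_*-\iota/2$, then $\ell$ is at least a positive constant times $1/h$, and hence $R_k=O(h)$. The unit step is then rejected if $g_k>0$. The sign of $g$ alternates and $z$ moves by $O(h)$ per step, so the next rejection occurs with $|z_k-z_*|\le\iota$.

*Step 4. Convergence.* From one short step to the next, $|g|$ is multiplied by $a+O(h)<1$, and this takes $O(1/h)$ iterations. Throughout, $0<z_k<1$ and $\|x^k-x^*\|=O(|g_k|)=O(g_0)$. For small $g_0$, Proposition 3.2 therefore applies at every stage of the induction. The iterates stay in $\mathbb B$ and converge R-linearly to $x^*$. □

## 6. CONCLUSION

Under the scalings and parameters of Theorem 4.1, the Pareto criticality obtained in [6] cannot be strengthened to local weak Pareto optimality, even for generic smooth biobjective problems and almost all initial points. The same is true of the steepest descent method with the Armijo rule. Memory subject to (3.1), the nonmonotone reference values, and sufficiently small perturbations of the problem or of the trial stepsizes all leave the failure in place. Theorem 5.1 shows that, for a range of parameters, restricting the trial step to be below $2/L$ does not remove it either.

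These are existence results, and they do not measure how often such problems arise in applications. We have not determined the least dimension in Theorem 4.1, nor whether a saddle point can remain attracting when the trial stepsizes are drawn at random from a prescribed wide interval.
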